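# MARGIN DISTRIBUTIONS OF CONVEX COMBINATIONS ABOVE AND BELOW THE CRITICAL MARGIN

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathcal F$ be the symmetric convex hull of a bounded class whose uniform $L_2$ covering numbers are $O(u^{-V})$, $V>2$, and let $\alpha=2V/(V+2)$. Write $F_f$ and $F_{n,f}$ for the true and empirical distribution functions of $f$. We determine how far apart they can be, uniformly over $\mathcal F$, when their arguments may differ by $\delta$. For $\delta$ below an inverse polylogarithmic threshold, a true value $q$ and an empirical value $p$ can occur together only if

$$n\Big(p\log\frac pq-p+q\Big)\lesssim\delta^{-\alpha}\log^{\alpha/2}\frac eq,$$

and this condition is sharp up to constants. The power of the logarithm is smaller than 1, which no bound based only on fat-shattering dimension can achieve. We obtain the optimal order $\delta^{-\alpha}\log^{\alpha/2}(n\delta^\alpha)/n$ of the generalization error at margin $\delta$. The inequality also remains informative below the critical margin $n^{-1/\alpha}$, where the usual margin bounds are trivial. It shows that every voting classifier that fits noisy labels with margin $n^{-1/\alpha}/R$ has excess risk at least $\exp(-O(R^V))$. The main tool is a sharp bound on the sup-norm entropy of convex hulls.

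## 1. Introduction

Let $X_1,\dots,X_n$ be independent observations with law $P$ on a measurable space $S$, and let $P_n$ be their empirical measure. For a real function $f$ on $S$, put

$$F_f(t):=P\{f\le t\},\qquad F_{n,f}(t):=P_n\{f\le t\}.$$

Throughout, $\mathcal H$ is a class of functions from $S$ into $[-1,1]$ whose covering numbers satisfy

$$\mathcal N(\mathcal H,L_2(Q),u)\le (A/u)^V,\qquad 0<u\le1, \tag{1.1}$$

for all finitely supported probability measures $Q$, with $A\ge1$ and $V>2$. We set

$$\mathcal F:=\operatorname{conv}(\mathcal H\cup-\mathcal H),\qquad \alpha:=\frac{2V}{V+2}\in(1,2).$$

A class of binary functions with $O(m^d)$ traces on every $m$ points satisfies (1.1) with $V=2d$, by Haussler's packing lemma ([14]; [23, Lemma 5.14]). This covers classes of VC-dimension $d\ge2$, with $\alpha=2d/(d+1)$.

The $L_2$-entropy of $\mathcal F$ is $O(u^{-\alpha})$ [5, 28]. Under such an entropy bound, Koltchinskii [19], continuing his work with Panchenko [20], showed that $F_f(\delta)$ and $F_{n,f}(\delta)$ control each other, up to constant factors in value and argument, once they exceed

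$$(\delta^{-\alpha}/n)^{2/(2+\alpha)} \tag{1.2}$$

(see also [12]). This threshold reaches 1 at $\delta=n^{-1/\alpha}$, which we call the *critical margin*. Two questions remain for convex hulls. How far apart can the two distribution functions really be? Does any relation between them survive at and below the critical margin?

One inequality answers both. Let

$$I(p,q):=p\log\frac pq-p+q,\qquad \Gamma(\delta,q):=\delta^{-\alpha}\log^{\alpha/2}\frac eq,$$

and define the event

$$E(p,q,\delta):=\begin{cases}\{\exists f\in\mathcal F,\ \exists t:\ F_f(t)\ge q,\ F_{n,f}(t+\delta)\le p\},&p<q,\\ \{\exists f\in\mathcal F,\ \exists t:\ F_f(t+\delta)\le q,\ F_{n,f}(t)\ge p\},&p>q.\end{cases}$$

We prove that, when $\delta$ is at most a negative power of $\log(n/q)$,

$$\mathbb P\,E(p,q,\delta)\le\exp\{C\,\Gamma(\delta,q)-c\,nI(p,q)\}. \tag{1.3}$$

We also construct base classes for which the event can have probability at least $1/2$ whenever $q$ is small and $nI(p,q)\le c\,\Gamma(\delta,q)$.

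The point of (1.3) is the power of the logarithm. The fat-shattering dimension of $\mathcal F$ at scale $\delta$ is $v=O(\delta^{-\alpha})$; see [3, 11] for its role in boosting. Bounds in terms of this dimension [6, 26], recently sharpened in [1, 4], already improve (1.2) to $v/n$ times logarithms. They cannot produce a complexity term smaller than $v\log(e/q)$, since that is the true order for the class of all $v$-point sets. As $I(p,q)\le\log(e/q)$, they say nothing once $v$ is large compared with $n$. In (1.3), by contrast, the term $nI(p,q)\sim np\log(1/q)$ overtakes $\Gamma$ as $q$ decreases, even when $v\gg n$.

The proof rests on the following estimate: on $N$ points, the sup-norm $\delta$-entropy of $\mathcal F$ is $O(\delta^{-\alpha}\log^{\alpha/2}(e+N\delta^\alpha))$. The closest earlier result is due to Matoušek, Welzl and Wernisch [24]. Applied to the dual set system, it approximates a convex combination of binary functions uniformly by one with $O(\delta^{-\alpha}\log^{\alpha/2}(1/\delta))$ terms. Naming these terms costs a further factor $\log N$, which destroys the phenomenon above. To avoid this cost, we apply Maurey's sampling at all scales, as in [5, 9], along trees built from the low-crossing matchings of Chazelle and Welzl [10]. The tree must depend on $f$. The main step shows that a small family of trees suffices, by a multiplicative weights argument of the kind used in [13].

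The motivation comes from classification. There $S$ is replaced by $S\times\{-1,1\}$ and $f$ by the margin $yf(x)$, so that $F_f(0)$ is the generalization error. For base classes of VC-dimension $d$, the line of work started in [27] has led to bounds of order $d\delta^{-2}\log(n\delta^2/d)/n$ [15, 16]. These are tight when $d$ is allowed to grow as $\delta$ decreases. Our setting is that of [19, 20], with a fixed base class and small margins.

Small margins are what boosting produces on noisy data. Whether fitting the noise in this way is harmless has long been debated [7, 17, 29]. For Sobolev-type norms it is known to be harmful [18, 25], but those arguments use smoothness of the interpolant. Inequality (1.3) gives a lower bound on the excess risk in terms of the margin alone, for every base class satisfying (1.1) and every noisy distribution. We illustrate it with AdaBoost in Section 4.

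## 2. Main results

The letters $C,c$ denote positive constants that may change from line to line and depend only on $A$ and $V$, unless stated otherwise. We make the usual measurability assumptions on $\mathcal H$.

**Theorem 1.** *Let $n\ge3$, $0<q\le1$, $0\le p\le1$, $p\ne q$, and let $\delta>0$ satisfy*

$$\delta^{\alpha-1}\log^4(n/q)\le1. \tag{2.1}$$

*Then (1.3) holds for every $P$.*

Above the critical margin this gives the following replacement for (1.2). Put $\Delta_n:=(2\log n)^{-4/(\alpha-1)}$.

**Corollary 1.** *Let $n\ge3$ and $x>0$. With probability at least $1-e^{-x}$, for all $f\in\mathcal F$, $t\in\mathbb R$, $\sigma\in(0,1]$ and $\delta\in(0,\Delta_n]$,*

$$F_f(t)\le(1+\sigma)F_{n,f}(t+\delta)+\frac{C}{\sigma n}\Big[\delta^{-\alpha}\log^{\alpha/2}(e+n\delta^\alpha)+x\Big].$$

Below the critical margin, the comparison survives in the opposite direction.

**Corollary 2.** *Let $n\ge C$, $R\ge1$, $0<p\le1$ and $R/p\le n^c$. With probability at least $1-e^{-n}$, for all $f\in\mathcal F$ and $t\in\mathbb R$,*

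$$F_{n,f}(t)\ge p\quad\Longrightarrow\quad F_f\Big(t+\frac{n^{-1/\alpha}}R\Big)\ge\exp\{-CR^Vp^{-1-V/2}\}.$$

The next theorem is the sup-norm counterpart of the entropy bound of [5, 28].

**Theorem 2.** *Let $S$ consist of $N\ge3$ points and let $\delta^{\alpha-1}\log^4N\le1$. Then*

$$\log\mathcal N(\mathcal F,\ell_\infty(S),\delta)\le C\delta^{-\alpha}\log^{\alpha/2}(e+N\delta^\alpha).$$

*Remark.* Proposition 2 below shows that Theorems 1 and 2 are sharp. For indicators of singletons, which satisfy (1.1) with every $V\ge2$, the entropy is at least $c\delta^{-1}\log(N\delta)$ when $1/N\le\delta\le1/3$. So Theorem 2 needs both the assumption $V>2$ and some polylogarithmic restriction on $\delta$. We have not optimized the power 4.

Both theorems follow from an approximation result.

**Theorem 3.** *Under the assumptions of Theorem 2, let $P$ be uniform on $S$. For every $\lambda\ge1$ there is a set $\mathcal G$ of functions with $\log|\mathcal G|\le C\delta^{-\alpha}\lambda^{\alpha/2}$ such that each $f\in\mathcal F$ admits $g\in\mathcal G$ with*

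$$\int\big\lfloor |f-g|/\delta\big\rfloor\,dP\le e^{-\lambda}. \tag{2.2}$$

*In particular, $P\{|f-g|\ge\delta\}\le e^{-\lambda}$.*

## 3. Proofs of the main results

We use the elementary inequalities

$$(\sqrt p-\sqrt q)^2\le I(p,q)\le\min\Big\{\frac{(p-q)^2}q,\ |p-q|\log\frac eq\Big\},\qquad p,q\le1, \tag{3.1}$$

and Bennett's inequality: if $P(D)\le\varepsilon$, then

$$\mathbb P\{|(P_n-P)(D)|\ge r\}\le2e^{-nI(\varepsilon+r,\varepsilon)}. \tag{3.2}$$

Inverting (3.2), we have with probability at least $1-2e^{-nz}$

$$|(P_n-P)(D)|\le C\Big(\sqrt{\varepsilon z}+\frac z{\log(e+z/\varepsilon)}\Big). \tag{3.3}$$

**Proof of Corollary 1.** Let $\delta_i=2^{-i}\Delta_n$, $i\ge0$. Apply Theorem 1 to all $\delta_i$ and all $p<q$ in $\{0,1/n,\dots,1\}$ for which $nI(p,q)\ge B(\Gamma(\delta_i,q)+x)$. If the constant $B$ is large, each event has probability at most $\exp(-x-10\delta_i^{-\alpha})$. Since $\delta_i^{-\alpha}\ge2^i\log n$, their union has probability at most $e^{-x}$.

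Work outside this union. Given $f,t,\delta$, put $p=F_{n,f}(t+\delta)$ and $q=\lfloor nF_f(t)\rfloor/n$. The claim is clear if $q\le p$ or $q\le\delta^{-\alpha}/n$. Otherwise $\log(e/q)\le2\log(e+n\delta^\alpha)$, and $E(p,q,\delta_i)$ occurs for the $\delta_i$ in $(\delta/2,\delta]$. By (3.1),

$$n(\sqrt q-\sqrt p)^2\le C\big[\delta^{-\alpha}\log^{\alpha/2}(e+n\delta^\alpha)+x\big].$$

It remains to use $q\le(1+\sigma)p+(1+1/\sigma)(\sqrt q-\sqrt p)^2$. □

**Proof of Corollary 2.** Take $\delta=n^{-1/\alpha}/R$ and $q=e^{1-\lambda}$, where $B\ge4$ and

$$\lambda=B(R^\alpha/p)^{1+V/2}=BR^Vp^{-1-V/2}.$$

Since $\lambda\ge B/p$ and $1-\alpha/2=(1+V/2)^{-1}$,

$$I(p,q)\ge p\big(\lambda-2-\log(1/p)\big)\ge\frac{p\lambda}2,\qquad \Gamma(\delta,q)=B^{\alpha/2-1}np\lambda.$$

For large $B$, the right side of (1.3) is therefore at most $e^{-n}$. Condition (2.1) holds when $n\ge C$ and $R/p\le n^c$. □

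**Proof of Theorem 1.** Write $\lambda=\log(e/q)$, $\Gamma=\Gamma(\delta,q)\ge1$ and $I=I(p,q)$. We may assume that $nI$ exceeds any prescribed constant multiple of $\Gamma$, since otherwise (1.3) is trivial.

*Step 1: reduction to a finite space.* Let $m=\lceil n/q\rceil$ and $N=m^4$. Draw $Z_1,\dots,Z_N$ from $P$, and let $\bar P$ be their empirical measure. Independently, draw $n$ indices uniformly from $\{1,\dots,N\}$ with replacement. They are distinct with probability at least $1/2$. Given distinct indices, the selected points form a sample from $P$, independent of the other points.

Suppose that $E(p,q,\delta)$ occurs for this sample. Fix a witness $(f,t)$, and let $W$ be the level set whose $P$-measure is constrained. By Chebyshev's inequality, with conditional probability at least $3/4$,

$$|\bar P(W)-P(W)|\le n/N+N^{-1/2}\le2m^{-2}.$$

In that case $E(p,q',\delta)$ occurs for $\bar P$, where $q'$ is $q$ moved by $2m^{-2}$ towards $p$. This move does not reach $p$, because $|p-q|\ge\sqrt{qI}\ge m^{-1/2}$. Moreover $q'\ge q/2$, and $n|I(p,q')-I|\le2$ because $\partial_qI=1-p/q$.

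Given the $Z_i$, the indices form an i.i.d. uniform sample. It therefore suffices to prove (1.3), for all $p\ne q$, when $P$ is uniform on $N$ points and $\delta^{\alpha-1}\log^4N\le8^4$.

*Step 2: a chain of sets.* Choose $\theta>0$ with $\kappa:=\alpha/2+\alpha\theta<1$. For $j\ge0$ put

$$\delta_j=c_0\delta\,2^{-\theta j},\qquad \varepsilon_j=q\exp(-2^j\lambda).$$

Here $c_0$ is so small that $2\sum_j\delta_j\le\delta/4$ and $\delta_0^{\alpha-1}\log^4N\le1$. Theorem 3, with parameters $\delta_j$ and $2^{j+1}\lambda$, gives sets $\mathcal G_j$ with $\log|\mathcal G_j|\le C\Gamma2^{\kappa j}$. For each $f$ it gives $g_j\in\mathcal G_j$ with $P\{|f-g_j|\ge\delta_j\}\le\varepsilon_j/2$.

The sets $U_j=\{|g_{j+1}-g_j|>2\delta_j\}$ satisfy $P(U_j)\le\varepsilon_j$. Since the space is finite, they are eventually empty and $g_j\to f$ uniformly. Define

$$\hat g_0=g_0,\qquad \hat g_{j+1}=g_{j+1}\ \text{on }U_j,\qquad \hat g_{j+1}=\hat g_j\ \text{off }U_j.$$

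This sequence stabilizes at a function $\hat g$. At each point $x$ we have $\hat g(x)=g_i(x)$, where $i$ is the least index such that $x\notin\bigcup_{j\ge i}U_j$. Hence $|\hat g-f|\le\delta/4$ everywhere.

Only $|t|\le2$ can witness the event. Choose $s\in(\delta/4)\mathbb Z$ in $[t+\delta/4,t+3\delta/4]$, and set $D_j=\{\hat g_j\le s\}$ and $D=\{\hat g\le s\}$. Then

$$\{f\le t\}\subset D\subset\{f\le t+\delta\},\qquad P(D_j\triangle D_{j+1})\le\varepsilon_j,\qquad P(D\triangle D_0)\le q. \tag{3.4}$$

The pair $(D_j,D_{j+1})$ is determined by $s,g_0,\dots,g_{j+1}$. As $f$ and $t$ vary, it takes at most $\exp(C\Gamma2^{\kappa j})$ values.

*Step 3: the increments.* Let $y=c_1I$, with $c_1$ small. Apply (3.3) with $z_j=y2^{\kappa j}$ to all possible sets $D_{j+1}\setminus D_j$ and $D_j\setminus D_{j+1}$. Since $ny$ is a large multiple of $\Gamma$, the total failure probability is at most $Ce^{-ny/2}$. Outside this event, for all $f$ and $t$,

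$$|(P_n-P)(D)-(P_n-P)(D_0)|\le C\sum_{j\ge0}\Big(\sqrt{\varepsilon_jz_j}+\frac{z_j}{\log(e+z_j/\varepsilon_j)}\Big).$$

The square roots sum to at most $C\sqrt{qy}$. If $2^j\lambda\ge2\log(q/y)$, the denominator is at least $2^{j-1}\lambda$. Because $\kappa<1$, these fractions sum to at most $Cy/\lambda$. The remaining indices exist only if $y<q$, and they contribute at most $Cy\log(q/y)\le C\sqrt{qy}$. By (3.1), for small $c_1$,

$$|(P_n-P)(D)-(P_n-P)(D_0)|\le C(\sqrt{qy}+y/\lambda)\le|p-q|/2. \tag{3.5}$$

*Step 4: the first set.* Assume that (3.5) holds and that $(f,t)$ witnesses the event.

If $p>q$, then (3.4) and (3.5) give $P(D_0)\le2q$ and $(P_n-P)(D_0)\ge(p-q)/2$. The function $r\mapsto I(q+r,q)/r^2$ is decreasing, so by (3.2) this has probability at most $2e^{-nI/8}$ for a fixed $D_0$.

If $p<q$, let $q_1=P(D)\ge q$. Then $P(D_0)\le2q_1$ and $(P-P_n)(D_0)\ge(q_1-p)/2$, so

$$\frac{(P-P_n)(D_0)}{\sqrt{P(D_0)}}\ge\frac{q_1-p}{\sqrt{8q_1}}\ge\frac{q-p}{\sqrt{8q}}\ge\sqrt{I/8}.$$

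By Chernoff's lower tail bound, this has probability at most $e^{-nI/16}$ for a fixed $D_0$.

A union bound over the at most $e^{C\Gamma}$ sets $D_0$ finishes the proof. □

**Proof of Theorem 2.** Apply Theorem 3 with $\lambda=2\log(e+N\delta^\alpha)$. Round $(f-g)/\delta$ towards zero to obtain $z\in\mathbb Z^N$. Then $\|f-g-\delta z\|_\infty\le\delta$ and $\|z\|_1\le m:=\lfloor Ne^{-\lambda}\rfloor$. The logarithm of the number of such $z$ is at most

$$\log\binom{2N+m}m\le C\sqrt{mN}\le CNe^{-\lambda/2}\le C\delta^{-\alpha}.\qquad\square$$

**Proof of Theorem 3.** We may assume that $\mathcal H=-\mathcal H$. We may also assume that $\lambda\le2\log N$, since at this value (2.2) already forces the integral to vanish. Put $L=\log(N/\delta)$. The hypothesis gives $L^4\le C\delta^{1-\alpha}$.

By (1.1), $\mathcal H$ contains a $\delta/2$-net $\mathcal H_0$ for the sup-norm with $|\mathcal H_0|\le(4A\sqrt N/\delta)^V$. Each $f\in\mathcal F$ is uniformly within $\delta/2$ of $f_a=\sum_ha(h)h$ for some probability measure $a$ on $\mathcal H_0$. Let $J$ be the least integer with $2^J\ge2|\mathcal H_0|$, so that $J\le CL$.

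Let $k=2^{j_0}$ be the least power of 2 with $k\ge B\delta^{-\alpha}\lambda^{\alpha/2}$. The constant $B\ge1$ is fixed in Step 3, and the constants preceding that choice do not depend on it. We have

$$k^{1-2/V}\ge\delta^{-2(\alpha-1)}\ge cL^8. \tag{3.6}$$

*Step 1: a tree for a given list.* Consider a list of $m=2^j$ elements of $\mathcal H_0$, with repetitions allowed. We match its entries in pairs as follows. Give every point of $S$ weight 1. While $s\ge2$ entries remain unmatched, let $Q$ be the normalized weight. By (1.1) and the pigeonhole principle, two of them satisfy $Q(h-h')^2\le Cs^{-2/V}$. Match these two, and multiply the weight of each $x$ by $1+(h-h')^2(x)/4$.

Since $V>2$, the final total weight is at most $N\exp(Cm^{1-2/V})$. Comparing it with the weight of one point, and using $\log(1+z)\ge z/2$ on $[0,1]$, we get

$$\sum_{\text{pairs}}(h-h')^2(x)\le C(m^{1-2/V}+\log N),\qquad x\in S.$$

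Start with a list of length $2^J$. Give each pair a parent labelled by one of its two functions, and repeat with the list of parents. This produces a binary tree of depth $J$ with labels $h_w$. Put $b_w=h_w-h_{\mathrm{parent}(w)}$, and write $|w|$ for the depth of $w$. By (3.6), $\log N\le Ck^{1-2/V}$. Hence, for all $x$ and $1\le j\le J$,

$$2^{-j}\sum_{|w|=j}b_w(x)^2\le s_j:=C_1k^{-2/V}\times\begin{cases}2^{j_0-j},&j\le j_0,\\(j-j_0)^{-5},&j>j_0,\end{cases} \tag{3.7}$$

with a constant $C_1\ge1$.

*Step 2: few trees suffice.* Let $\mu$ be a probability measure on $\mathcal H_0$ with full support. Since $|\mathcal H_0|\le2^{J-1}$, there is a list of length $2^J$ in which each $h$ appears at least $2^{J-1}\mu(h)$ times. Fix one such list, and one tree $T_\mu$ for it satisfying (3.7).

Given $h\in\mathcal H_0$, choose uniformly a leaf of $T_\mu$ labelled $h$, and let $w_j$ be its ancestor at depth $j$. Define

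$$\varphi^\mu_{j,x}(h)=\tfrac14\,\mathbb E\,b_{w_j}(x)^2\in[0,1].$$

If $h$ is drawn from $\mu$, each leaf has probability at most $2^{1-J}$. So (3.7) gives $\mu\varphi^\mu_{j,x}\le s_j$. Say that $\mu$ *serves* $a$ if

$$a\varphi^\mu_{j,x}\le4s_j\quad\text{for all }j\text{ and }x. \tag{3.8}$$

To find a measure that serves $a$, start with the uniform $\mu$. If (3.8) fails at $(j,x)$, put $\varphi=\varphi^\mu_{j,x}$ and replace $\mu$ by $\mu\cdot(1+\varphi)/(1+\mu\varphi)$. The relative entropy $\mathrm{KL}(a\,\|\,\mu)$ then decreases by

$$a\log(1+\varphi)-\log(1+\mu\varphi)\ge2s_j-s_j\ge k^{-2/V}J^{-5}.$$

It is nonnegative and initially at most $\log|\mathcal H_0|\le CL$. So the procedure stops after at most $Ck^{2/V}L^6$ steps, at a measure that serves $a$.

The final measure depends on $a$ only through the sequence of pairs $(j,x)$ that were used. Hence there is a family $\mathcal M$ of measures, containing one that serves any given $a$, with

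$$\log|\mathcal M|\le Ck^{2/V}L^6\log(JN+1)\le Ck^{2/V}L^7\le Ck. \tag{3.9}$$

The last inequality is (3.6).

*Step 3: sampling.* Fix $a$ and a measure $\mu\in\mathcal M$ that serves it. Draw $h$ from $a$, then a leaf of $T_\mu$ as above, and let $a_j$ be the law of $w_j$. Put

$$k_j=4^{j_0-j}k\quad(j\le j_0),\qquad k_j=\lceil k/(j-j_0)^3\rceil\quad(j>j_0).$$

Take independent nodes $w_{j,l}$ with laws $a_j$, and set

$$g=h_{\mathrm{root}}+\sum_{j=1}^J\frac1{k_j}\sum_{l=1}^{k_j}b_{w_{j,l}}.$$

By telescoping, $\mathbb Eg=f_a$. By (3.8), at every point $x$,

$$\operatorname{Var}g(x)\le16\sum_js_j/k_j\le Ck^{-1-2/V}.$$

The centered summands are bounded by $4J^3/k$. Bernstein's inequality gives, for integers $m\ge1$,

$$\mathbb P\{|g(x)-f_a(x)|\ge m\delta/2\}\le2\exp\big(-cm\min\{\delta^2k^{1+2/V},\ \delta k/J^3\}\big).$$

Here $\delta^2k^{1+2/V}\ge B\lambda$, and

$$\delta k/J^3\ge B\delta^{1-\alpha}/J^3\ge cBL\ge cB\lambda/2.$$

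Fix $B$ so large that the probability is at most $2e^{-3m\lambda}$. Since $|f-g|\ge m\delta$ implies $|f_a-g|\ge m\delta/2$, summing over $m$ gives

$$\mathbb E\big\lfloor|f(x)-g(x)|/\delta\big\rfloor\le e^{-\lambda}.$$

Averaging over $x$ shows that some realization of $g$ satisfies (2.2).

*Step 4: counting.* Given $\mu$, the function $g$ is determined by a multiset of $k_j$ nodes at each depth $j$. The logarithm of the number of these multisets is at most

$$\log\binom{2^j+k_j}{k_j}\le\begin{cases}C2^j(1+j_0-j),&j\le j_0,\\Ck_j(j-j_0),&j>j_0.\end{cases}$$

The sum over $j$ is at most $C(k+J^2)\le Ck$. Together with (3.9), this shows that $g$ ranges over at most $e^{Ck}$ functions. □

## 4. Applications to learning problems and examples

Let $(X_i,Y_i)$ be independent copies of a pair $(X,Y)\in S\times\{-1,1\}$. Put

$$\eta(x)=\mathbb E(Y\mid X=x),\qquad \mathcal R(f)=P\{Yf(X)\le0\},\qquad \mathcal R^*=\tfrac12\mathbb E(1-|\eta(X)|).$$

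Multiplying all members of $\mathcal H$ by a fixed function bounded by 1 preserves (1.1). So Corollary 1 applies to margins. With probability at least $1-e^{-x}$, for all $\delta\le\Delta_n$, every $f\in\mathcal F$ with $\min_iY_if(X_i)>\delta$ satisfies

$$\mathcal R(f)\le C\,\frac{\delta^{-\alpha}\log^{\alpha/2}(e+n\delta^\alpha)+x}n. \tag{4.1}$$

For a base class of VC-dimension $d$, the power of the logarithm is $d/(d+1)$.

With noisy labels, a large margin instead forces errors.

**Corollary 3.** *Suppose that $P\{0<|\eta(X)|<1\}>0$. There is $b>0$, depending on $P,A,V$, such that the following holds for all large $n$ and $1\le R\le n^c$. With probability at least $1-2e^{-n/b}$, for every $f\in\mathcal F$,*

$$\min_iY_if(X_i)\ge\frac{n^{-1/\alpha}}R\quad\Longrightarrow\quad\mathcal R(f)-\mathcal R^*\ge\exp(-bR^V).$$

*Proof.* Choose $\tau>0$ with $2p:=P\{|\eta(X)|\ge\tau,\ Y\eta(X)<0\}>0$. By Chernoff's bound, at least $pn$ observations lie in this set, except with probability $e^{-pn/4}$.

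Let $s=\operatorname{sign}(\eta)1_{\{|\eta|\ge\tau\}}$ and $\delta=n^{-1/\alpha}/R$. At each of those observations, $sf\le-\delta$. Corollary 2, applied to the class $s\mathcal H$ with $2R$ in place of $R$, gives

$$P\{sf\le-\delta/2\}\ge\exp\{-C(2R)^Vp^{-1-V/2}\}.$$

Finally, $\mathcal R(f)-\mathcal R^*\ge\mathbb E|\eta|1_{\{\eta f<0\}}\ge\tau P\{sf<0\}$. □

Thus a consistent sequence of interpolating voting classifiers must have margin $o(n^{-1/\alpha})$ in probability.

As an illustration, let $\mathcal H$ consist of the $\pm1$-valued halfspace classifiers in $\mathbb R^d$, $d\ge2$. They have $O(m^d)$ traces on $m$ points, so $1/\alpha=1/2+1/(2d)$. Let $f_T\in\mathcal F$ be the normalized output of AdaBoost after $T$ rounds, each using a halfspace of least weighted error.

**Proposition 1.** *Suppose that $X$ has a bounded density with bounded support and that $P\{0<|\eta(X)|<1\}>0$. For every $\varepsilon>0$ there are $B,b>0$ such that, for large $n$, with probability at least $1-\varepsilon$,*

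$$\mathcal R(f_T)\ge\mathcal R^*+b\qquad\text{for all }T\ge Bn^{1+1/d}\log n.$$

*Proof.* Constants here may depend on $d,P,\varepsilon$. We first prove a weighted form of Alexander's discrepancy bound [2], whose use for boosting goes back to [22].

Scale the support into the unit ball. Let $r_i$ be the minimum of 1 and the distance from $X_i$ to its nearest neighbour in the sample. For $w\in\mathbb R^n$ put $D=\sup_h|\sum_iw_ih(X_i)|$. Let $\mu$ be the signed measure with masses $w_i$ at $X_i$ and mass $-\sum_iw_i$ at a point of norm 2.

For each unit vector $\theta$, the function $z\mapsto\mu\{\langle\theta,x\rangle\le z\}$ is bounded by $2D$ and vanishes for $|z|>2$. Plancherel's theorem, integrated over $\theta$, gives

$$D^2\ge c\int|\hat\mu(\xi)|^2|\xi|^{-d-1}d\xi=c'\int_0^\infty s^{-d}\,\|\mu*\psi(\cdot/s)\|_2^2\,ds.$$

Here $\psi\ne0$ is a smooth radial function supported in the ball of radius $1/2$, and the equality follows from Plancherel's theorem and scaling. For $s<r_i$, the bump at $X_i$ is disjoint from all the others. Therefore

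$$D^2\ge c\sum_iw_i^2r_i\ge c\,\|w\|_1^2\Big/\sum_ir_i^{-1}.$$

Since $\mathbb P\{r_i<s\}\le Cns^d$ and $d\ge2$, we have $\mathbb Er_i^{-1}\le Cn^{1/d}$. By Markov's inequality, with probability at least $1-\varepsilon/2$, every weighting of the sample admits a halfspace with edge at least $\rho:=cn^{-1/\alpha}$.

We now use the margin calculation of [27]. If one halfspace fits the sample, the margin is 1. Otherwise the coefficients of AdaBoost satisfy $a_t\ge\operatorname{artanh}\rho\ge\rho$, and its empirical exponential loss equals $\prod_t(\cosh a_t)^{-1}$. As $\log\cosh a\ge\rho a/3$ for $a\ge\rho$,

$$\min_iY_if_T(X_i)\ge\frac{\sum_t\log\cosh a_t-\log n}{\sum_ta_t}\ge\frac\rho3-\frac{\log n}{T\rho}\ge\frac\rho4$$

for $T\ge12\rho^{-2}\log n$. Corollary 3 applies to all these classifiers at once. □

The entropy hypothesis of [19] does not imply Corollary 2. Consider the finitely supported functions on $[0,1]$ with $\sum_x|f(x)|^\alpha\le1$. This class is convex and symmetric, and its uniform $L_2$-entropy is $O(u^{-\alpha})$ by Carl's estimate for diagonal operators from $\ell_\alpha$ to $\ell_2$ [8]. Yet it contains the function equal to $-n^{-1/\alpha}$ on the sample and to zero elsewhere. For nonatomic $P$, this function has $F_{n,f}(-n^{-1/\alpha})=1$ and $F_f(t)=0$ for all $t<0$.

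We turn to sharpness.

**Proposition 2.** *(a) For every $V>2$ there are a class $\mathcal H$ satisfying (1.1) and $c>0$ with the following property. If $n,p,q,\delta$ are as in Theorem 1, with $\delta,q\le c$ and*

$$nI(p,q)\le c\,\Gamma(\delta,q),$$

*then $\mathbb P\,E(p,q,\delta)\ge1/2$ for some $P$. This $P$ lives on a set of $N\le\delta^{-\alpha}/q$ points on which the sup-norm $\delta$-entropy of $\mathcal F$ is at least $c\,\Gamma(\delta,q)$.*

*(b) Let $d\ge2$ and $b\ge1$ be integers. For $V=2d$ and $q\ge\delta^b$, the same holds for a class of indicators with $O(m^d)$ traces on every $m$ points. The class and the constants depend on $d$ and $b$.*

Taking $p=1$ shows that the exponent $R^V$ in Corollary 2 is optimal. Taking $p=0$ shows that the main term of (4.1) is optimal. By (b), this is so even for $\pm1$-valued base classes when $C\delta^{-\alpha}\le n\le\delta^{-b}$: use the classifiers $2\cdot1_B-1$ and the constants, take all labels equal to 1, and replace $f$ by $(f-t)/2$. The class in (b) has trace exponent $d$, but its VC-dimension may be larger than $d$.

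*Proof of Proposition 2.* Let $\lambda_q=\log(e/q)$. For a small constant $c_1$ and a large absolute constant $C_0$, put

$$k=\lfloor c_1\delta^{-\alpha}\lambda_q^{\alpha/2-1}\rfloor,\qquad N=\lfloor k/q\rfloor+1,\qquad \lambda=\log(e^2N/k),\qquad M=\lceil C_0k\lambda\rceil.$$

Then $\lambda\asymp\lambda_q$. By (2.1), $\lambda_q\le\delta^{-(\alpha-1)/4}$, so $k\ge\lfloor c_1/\delta\rfloor$.

Let $r=1/2$ in case (a) and $r=M^{-1/d}$ in case (b). For small $\delta$ we have $k\ge4$, $r\le1/2$ and $Mr\ge\lambda$. Form random subsets $B_1,\dots,B_M$ of an $N$-point set by including each point in each set independently with probability $r$.

*Step 1: all small sets can be separated.* The argument follows the small-ball approach to sparse recovery [21]. Put $\xi_l=1_{B_l}-r$ and

$$W=\{w\in\mathbb R^N:\ \|w\|_2=1,\ \|w\|_1\le2\sqrt k,\ \|w\|_\infty\le\sqrt r\}.$$

For $w\in W$, the variable $\langle w,\xi_l\rangle$ has second moment at least $r/2$ and fourth moment at most $4r^2$. By Hölder's inequality, $\mathbb E|\langle w,\xi_l\rangle|\ge\sqrt r/6$.

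Let $\lambda'$ be the exponent conjugate to $\lambda$. Interpolation gives $\|w\|_{\lambda'}\le2k^{1/2-1/\lambda}$ on $W$. For independent signs $\sigma_l$, each coordinate of $\sum_l\sigma_l\xi_l$ has $L_\lambda$ norm at most $C(\sqrt{\lambda Mr}+\lambda)\le C\sqrt{\lambda Mr}$, by Bernstein's inequality. Symmetrization and contraction now give

$$\mathbb E\sup_{w\in W}\Big|\frac1M\sum_l|\langle w,\xi_l\rangle|-\mathbb E|\langle w,\xi_1\rangle|\Big|\le C\Big(\frac Nk\Big)^{1/\lambda}\sqrt{\frac{k\lambda r}M}\le C\sqrt{\frac r{C_0}}.$$

For large $C_0$, with probability at least $3/4$, we have $\max_l|\langle w,\xi_l\rangle|\ge\sqrt r/12$ for all $w\in W$.

Let $T$ be a nonempty set of at most $k$ points. Let $w$ be the difference of a probability measure on $T$ and one on its complement. Then $\sum_xw_x=0$, $\|w\|_1=2$ and $\|w\|_2\ge k^{-1/2}$. Either $\|w\|_\infty>\sqrt{r/k}$, or $w/\|w\|_2\in W$ and hence $\max_l|w(B_l)|\ge\sqrt{r/k}/12$. By the minimax theorem, the symmetric convex hull of the $1_{B_l}$ and the indicators of singletons contains a function $f_T$ with

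$$\min_{T^c}f_T-\max_Tf_T\ge\sqrt{r/k}/12.$$

In case (b), take these indicators as base functions. In case (a), replace each $1_{B_l}$ by $M^{-1/V}1_{B_l}$ and rescale $f_T$ accordingly. In both cases the gap is at least

$$cM^{-1/V}k^{-1/2}\ge c'c_1^{-1/\alpha}\delta\ge3\delta$$

for small $c_1$; the powers of $\lambda_q$ cancel. The functions $f_T$ with $|T|=k$ are then $3\delta$-separated in sup-norm. This gives the entropy bound, since $\log\binom Nk\ge k\log(1/q)\ge c\,\Gamma(\delta,q)$.

*Step 2: the covering condition.* In case (b), $N\le M^{b+2}$ for small $\delta$. Put $K=d(b+2)$ and let $m\le1/r$. The number of sets $B_l$ meeting a given $m$-point set in more than $d$ points is binomial, with mean at most $m^{d+1}r/6$. So the probability that this number reaches $Km^d$ for some $m$-point set is at most

$$N^m(mr/e)^{Km^d}\le\exp\{m[\log N-K\log(e/r)]\}\le e^{-Km}.$$

We used that $m\log(e/(mr))$ increases on $[1,1/r]$. These probabilities sum to less than $1/4$, so we can fix a realization that avoids them and satisfies Step 1. It has at most $(m+1)^d+Km^d$ traces on any $m\le1/r$ points. For $m>1/r$, it has at most $M+m+1\le m^d+m+1$ traces.

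Place the examples for all relevant pairs $(k,N)$ on disjoint blocks, extend their functions by zero, and let $\mathcal H$ be the union. In case (b), it still has $O(m^d)$ traces. In case (a), consider a block with parameter $M_i$ and mass $Q_i$ under $Q$. Its scaled indicators can have $L_2(Q)$ norm above $u$ only if $M_i\le Q_i^{V/2}u^{-V}$. So at most $u^{-V}$ scaled indicators, and at most $u^{-2}$ singletons, have norm above $u$. This proves (1.1).

*Step 3: the sample.* On the block with parameters $(k,N)$, let $P$ give mass $q/k$ to each of $N-1$ points, which we call regular, and the remaining mass to the last point. By Step 1, it suffices to find a set $T$ of at most $k$ points such that:

- $P(T)\le q$ and $P_n(T)\ge p$, if $p>q$;
- $P(T)=q$ and $P_n(T)\le p$, if $p<q$.

If $p>q$ and $np\le k$, take the first $\lceil np\rceil$ observations.

Otherwise put $\nu=nq/k$ and $\nu'=np/k$. Let $m=\lceil\nu'\rceil$ if $p>q$, and $m=\lfloor\nu'\rfloor$ if $p<q$. Call a regular point *good* if it is observed at least $m$ times in the first case, or at most $m$ times in the second. Any $k$ good points form a suitable $T$.

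We have

$$I(m,\nu)\le2I(\nu',\nu)+2. \tag{4.2}$$

Indeed, if $\nu'\ge1$, rounding adds at most $\log2+|\log(\nu'/\nu)|$, while $|\log(\nu'/\nu)|\le I(\nu',\nu)+1$. If $\nu'<1$, then $m=0$, $I(0,\nu)=\nu$ and $I(\nu',\nu)\ge\nu/2-\log2$.

The law $\mathrm{Bin}(n,m/n)$ has integer mean $m$, which is therefore also its median. Its relative entropy with respect to $\mathrm{Bin}(n,q/k)$ is at most $2I(m,\nu)$, because both success probabilities are at most $1/2$. By the data processing inequality and (4.2), a regular point is good with probability at least

$$\tfrac14e^{-4I(m,\nu)}\ge e^{-10}e^{-8nI(p,q)/k}\ge e^{-11}\sqrt q.$$

The last step holds once $c$ is so small that $nI(p,q)\le k\lambda_q/16$.

For small $q$, the expected number of good points is thus at least $8k$. Multinomial counts are negatively associated, so the variance of this number is at most its mean. By Chebyshev's inequality, there are at least $k$ good points with probability at least $1/2$. □

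## References

[1] S. Aiyer, Y. Mansour, S. Moran, H. Shao, T. Waknine, Scale-sensitive shattering: learnability and evaluability at optimal scale, arXiv:2605.13684.

[2] R. Alexander, Geometric methods in the study of irregularities of distribution, Combinatorica 10 (1990).

[3] N. Alon, A. Gonen, E. Hazan, S. Moran, Boosting simple learners, Proc. STOC, 2021.

[4] N. Alon, S. Hanneke, S. Moran, T. Waknine, Uniform convergence at optimal rate and scale, arXiv:2610.24336.

[5] K. Ball, A. Pajor, The entropy of convex bodies with "few" extreme points, in: Geometry of Banach Spaces, Cambridge University Press, 1990.

[6] P. Bartlett, The sample complexity of pattern classification with neural networks, IEEE Trans. Inform. Theory 44 (1998).

[7] P. Bartlett, M. Traskin, AdaBoost is consistent, J. Mach. Learn. Res. 8 (2007).

[8] B. Carl, Entropy numbers of diagonal operators with an application to eigenvalue problems, J. Approx. Theory 32 (1981).

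[9] B. Carl, I. Kyrezi, A. Pajor, Metric entropy of convex hulls in Banach spaces, J. London Math. Soc. 60 (1999).

[10] B. Chazelle, E. Welzl, Quasi-optimal range searching in spaces of finite VC-dimension, Discrete Comput. Geom. 4 (1989).

[11] A. da Cunha, K.G. Larsen, L.-Y. Zou, Boosting and the expressive power of simple weak learners via the γ-VC dimension, arXiv:2610.10383.

[12] E. Giné, V. Koltchinskii, Concentration inequalities and asymptotic results for ratio type empirical processes, Ann. Probab. 34 (2006).

[13] M. Hardt, G. Rothblum, A multiplicative weights mechanism for privacy-preserving data analysis, Proc. FOCS, 2010.

[14] D. Haussler, Sphere packing numbers for subsets of the Boolean n-cube with bounded Vapnik–Chervonenkis dimension, J. Combin. Theory Ser. A 69 (1995).

[15] M.M. Høgsgaard, Tight generalization bound for AdaBoost, arXiv:2607.26838.

[16] M.M. Høgsgaard, K.G. Larsen, Improved margin generalization bounds for voting classifiers, Proc. COLT, 2025.

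[17] W. Jiang, On weak base hypotheses and their implications for boosting regression and classification, Ann. Statist. 30 (2002).

[18] K. Karhadkar, A. Sietsema, D. Needell, G. Montúfar, Harmful overfitting in Sobolev spaces, arXiv:2602.00825.

[19] V. Koltchinskii, Bounds on margin distributions in learning problems, Ann. Inst. H. Poincaré Probab. Statist. 39 (2003) 943–978.

[20] V. Koltchinskii, D. Panchenko, Empirical margin distributions and bounding the generalization error of combined classifiers, Ann. Statist. 30 (2002).

[21] G. Lecué, S. Mendelson, Sparse recovery under weak moment assumptions, J. Eur. Math. Soc. 19 (2017).

[22] S. Mannor, R. Meir, On the existence of linear weak learners and applications to boosting, Machine Learning 48 (2002).

[23] J. Matoušek, Geometric Discrepancy, Springer, 1999.

[24] J. Matoušek, E. Welzl, L. Wernisch, Discrepancy and approximations for bounded VC-dimension, Combinatorica 13 (1993).

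[25] A. Rakhlin, X. Zhai, Consistency of interpolation with Laplace kernels is a high-dimensional phenomenon, Proc. COLT, 2019.

[26] M. Rudelson, R. Vershynin, Combinatorics of random processes and sections of convex bodies, Ann. of Math. 164 (2006).

[27] R. Schapire, Y. Freund, P. Bartlett, W.S. Lee, Boosting the margin: a new explanation for the effectiveness of voting methods, Ann. Statist. 26 (1998).

[28] A.W. van der Vaart, J.A. Wellner, Weak Convergence and Empirical Processes, Springer, 1996.

[29] A. Wyner, M. Olson, J. Bleich, D. Mease, Explaining the success of AdaBoost and random forests as interpolating classifiers, J. Mach. Learn. Res. 18 (2017).
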